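# Range Covers of Optimal Size for Algebraic Losses and Unknown Norms

Claude

*Autonomous unpublished manuscript*

**Abstract** The range cover of Huang, Ding and Xu divides the search for a truth vector into cases, each of which approximately determines the distances to all $n$ sources up to a free scale. The number of cases does not depend on the spread ratio, but the construction needs the sources to be points in a fixed metric. We ask how many cases are needed without this restriction, and give two tight answers. If the losses are polynomials of bounded degree in $d$ parameters, then $\Theta((n/\epsilon)^d)$ cases determine all of them within relative error $\epsilon$, up to a constant number of free scales. This is an analogue, for magnitudes, of Warren's theorem on sign patterns. If the sources are points in $\mathbb R^d$ and both the truth and the norm are unknown, the answer is $\Theta(n^d)$, although norms form an infinite-dimensional family. As a consequence, the $2^n$ subsets of a point set have only $O(n^d)$ essentially different convex hulls.

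**Keywords** Range cover · Truth discovery · Sign patterns · Polynomial method

## 1 Introduction

In truth discovery, a candidate truth gives each of $n$ sources a loss $s_j\ge0$, and one minimizes

$$\Psi(s)=\inf\Big\{\sum_j w_js_j:\ \sum_je^{-w_j}=1\Big\}=\sum_j s_j\log\frac{s_1+\dots+s_n}{s_j}.$$

The weight of a source depends on the logarithm of its loss, so estimating the weights requires every loss with small *relative* error. Searching over scales makes the running time depend on the spread ratio [5].

For Euclidean distances to points, Huang, Ding and Xu [7] removed this dependence. Their range cover is a near-linear list of assumptions, one of which holds for every candidate. An assumption of type $\mathcal{NN}$ fixes all distances approximately. An assumption of type $\mathcal{DOM}$ does so except on one cluster, whose distances share an unknown scale. The following definition keeps this feature and makes no reference to a metric.

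**Definition 1** (Assumption Coverage). An *assumption with $g$ groups* is a pair $(c,\pi)$, where $c\in\mathbb R^n$ and $\pi$ maps $\{1,\dots,n\}$ to a set of size at most $g$. It *holds with error $\epsilon$* for $s\in\mathbb R^n$ if there are real numbers $t_b$ with

$$|s_j-c_j\,t_{\pi(j)}|\le\epsilon|s_j|\qquad\text{for all }j.$$

An *$\epsilon$-coverage* of a set of vectors is a list of assumptions, one of which holds with error $\epsilon$ for each vector. Throughout, $0<\epsilon<1$.

Under an assumption, each group behaves like one heavy source. For example, $\Psi$ is monotone and homogeneous, so replacing $s_j$ by $c_jt_{\pi(j)}$ changes it by a factor $1\pm\epsilon$. The result depends only on $t$ and on the sums of $c_j$ and $c_j\log c_j$ over each group.

The range cover is built from a hierarchical clustering of the sources. There are two natural situations in which no such clustering is available. First, a source may report a constraint, such as a linear measurement, in place of a point. Second, the attributes may have unknown units and correlations, so that the norm is part of the solution. Does a small coverage still exist? We prove the following, for fixed $d$ and with a constant number of groups.

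1. Any $n$ polynomials of bounded degree on $\mathbb R^d$ have an $\epsilon$-coverage of size $O((n/\epsilon)^d)$. This is optimal in both $n$ and $\epsilon$ (Theorems 1 and 2). For fixed $\epsilon$, the bound $O(n^d)$ extends to all semialgebraic losses of constant complexity (Corollary 1).
2. For $n$ points $p_j\in\mathbb R^d$ and fixed $\epsilon$, one coverage of size $O(n^d)$ handles the distances $N(p_j-q)$ for all points $q$ and *all norms* $N$. This is optimal in $n$ (Theorems 1 and 3).

The lower bound also shows that the dimension-free size achieved in [7] is impossible in either setting. Our results concern size, and we make no attempt to optimize construction time.

**Related Geometry Problems:** Warren's theorem [15] bounds the number of sign patterns of $n$ polynomials by $O(n^d)$. Applied to geometrically spaced level sets, of the kind used by Vigneron [14], it gives $O((n\epsilon^{-1}\log\Delta)^d)$ cases when all magnitudes lie within a ratio $\Delta$. Preparation theorems [10] and complex cells [2] make functions monomial up to bounded factors with no such restriction. The bounds in [2] are polynomial in $n$, but do not give the exponent $d$. We know of no earlier spread-independent bound with this exponent for $d\ge2$.

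Over non-archimedean fields, Speyer [12] proved that a tropical linear space of rank $r$ has at most $\binom{n-2}{r-1}$ vertices. Lemma 8 is a real, approximate counterpart of that result. Corollary 2 is an affine-invariant counterpart of the well-separated pair decomposition [3].

We borrow several tools. Our "views" are points of Kapranov's visible contour [8], measured in the maximum norm, and bases of maximum determinant go back to Auerbach. Attaching a polynomial of degree $O(n)$ to each pattern is an idea of Rónyai, Babai and Ganapathy [11]. The deletion recurrence in Lemma 8 follows the method of [6,13].

## 2 Views and Assumption Coverage

In this section we reduce coverage to a covering problem in a bounded metric space. We write $\|\cdot\|_\infty$ for the largest absolute entry of a vector or matrix, and $\|\cdot\|$ for the Euclidean or Hermitian norm. The vectors for which an assumption holds form a closed set, so a finite coverage of a set also covers its closure.

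Let $a_1,\dots,a_n$ be nonzero vectors spanning a real space $V$ of dimension $r$. The list is *connected* if there is no decomposition $V=V_1\oplus V_2$ into nonzero subspaces with every $a_j$ in $V_1\cup V_2$. A *basis* is a set $B$ of indices whose vectors form a basis of $V$. A *profile* is a vector $s$ of $n$ nonzero real or complex numbers.

Write $a_j=\sum_{b\in B}\alpha_{jb}a_b$. For a profile $s$ and each $r$-set $A$ of indices, put

$$U^B(s)_{jb}=\alpha_{jb}\frac{s_b}{s_j},\qquad \Delta_A(s)=\det(a_j:j\in A)\prod_{j\notin A}s_j .$$

Thus $U^B(s)$ expresses the vectors $u_j=a_j/s_j$ in the basis $(u_b)_{b\in B}$. Its maximal minors are the ratios $\Delta_A(s)/\Delta_B(s)$. The rows in $B$ form an identity matrix, so every minor of any size is zero or a maximal minor up to sign. In particular, for $j\notin B$, the entry $(j,b)$ is $\pm\Delta_{B-b+j}/\Delta_B$.

For real $s$, call $B$ a *best basis* if it maximizes $|\Delta_B(s)|$. All minors of $U^B(s)$ then lie in $[-1,1]$. The *view* of $s$ is the vector $v(s)=\Delta(s)/\Delta_B(s)$, which is well defined up to sign. We use the pseudometric

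$$\operatorname{dist}(s,s')=\min_\pm\|v(s)\pm v(s')\|_\infty .$$

**Lemma 1** *Let $s$ be a real profile with best basis $B$, and let $s'$ be any profile. Put $U=U^B(s)$, $U'=U^B(s')$ and $E=\|\Delta(s')/\Delta_B(s')-v(s)\|_\infty$.*

*(a) If $\|U'-U\|_\infty\le\eta\le r^{-2}$, then $E\le2r^2\eta$.*

*(b) If $s'$ is real, then $\operatorname{dist}(s,s')\le2E$.*

*(c) If $s'$ is real and $\operatorname{dist}(s,s')\le\delta\le1/2$, then $\|U'-U\|_\infty\le4\delta$. If also $|U_{j,\pi(j)}|\ge1/r$ for all $j$, then the assumption $(s,\pi)$ holds for $s'$ with error $4r\delta$.*

*Proof* (a) Expand a maximal minor of $U+(U'-U)$ into products of minors of the two summands. It differs from the corresponding minor of $U$ by at most $\sum_{k\ge1}\binom rk^2k!\,\eta^k\le e^{r^2\eta}-1\le 2r^2\eta$.

(b) Normalizing a vector that is within $E$ of a unit vector moves it by at most $E$.

(c) Choose $v'=\pm v(s')$ within $\delta$ of $v(s)$. Then $|v'_B-1|\le\delta$, so $|v'_A/v'_B-v_A(s)|\le2\delta/(1-\delta)\le4\delta$ for all $A$. This gives the first claim. With $\lambda_j=s'_j/s_j$ we have

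$$U'_{jb}=U_{jb}\lambda_b/\lambda_j. \tag{1}$$

Hence $|\lambda_{\pi(j)}/\lambda_j-1|\le4r\delta$, and we take $t_b=\lambda_b$. □

In both applications below, each row of $U$ has $\ell_1$-norm at least $1$. We let $\pi(j)$ be a column containing a largest absolute entry of row $j$, so that (c) applies. A $\delta$-net of the views then gives a $4r\delta$-coverage with $r$ groups.

### 2.1 A Lower Bound

**Theorem 1** *Fix $d$ and $g$. For large $n$ and small $\epsilon$, each of the following may require an $\epsilon$-coverage with $g$ groups to have size $\Omega((n/\epsilon)^d)$:*

*(a) the values, or absolute values, of $n$ affine functions on $\mathbb R^d$;*

*(b) the distances from $n$ points of $\mathbb R^d$ to a variable point, in a variable Euclidean norm.*

*Proof* (a) A coverage of the values gives one of the absolute values, so consider the latter. Let $h=\lfloor n/d\rfloor$, and take the functions $x_i-a$ for $i\le d$ and $a=1,\dots,h$. Let $X$ be the set of points each of whose coordinates lies in $[a-\frac34,a-\frac14]$ for some integer $1\le a\le h-g$. Its volume is $\Omega(n^d)$.

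Suppose an assumption holds at $x\in X$. Fix $i$, and let $a=\lceil x_i\rceil$. Two of the functions $x_i-a,\dots,x_i-a-g$ share a group, say $x_i-\alpha$ and $x_i-\beta$ with $\alpha<\beta$. The ratio $(\beta-x_i)/(\alpha-x_i)$ lies in $[1+1/g,\,1+4g]$.

At any other $x'\in X$ where the assumption holds, this ratio has the same absolute value up to a factor $1+O(\epsilon)$. This confines $x'_i$ to two intervals of length $O(\epsilon)$. Each assumption therefore covers a part of $X$ of volume $O(\epsilon^d)$.

(b) Take the points $e_i/a$. For $x\in X$, choose $q$ with $\langle x,q\rangle=1$. In the seminorm $|\langle x,\cdot\rangle|$, the distance from $e_i/a$ to $q$ is $|x_i-a|/a$. This seminorm is a limit of Euclidean norms, so (a) applies. □

## 3 Range Cover for Algebraic Losses

Let $f_1,\dots,f_n$ be real polynomials on $\mathbb R^d$ of degree at most $D$, where $D\ge1$. Zero polynomials can be given $c_j=0$, so assume there are none. Append $1,x_1,\dots,x_d$ to the list. Let $V$ be the span of the resulting list and $r=\dim V$, so that $d+1\le r\le\binom{d+D}d$. Finally, append the sum of a basis chosen from the list. This makes the list connected.

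We apply Section 2 with these polynomials as the vectors $a_j$. Call $x\in\mathbb C^d$ *regular* if none of them vanishes at $x$. A regular point has the profile $(f_j(x))_j$, and we write $U^B(x)$, $\Delta(x)$ and $v(x)$ accordingly. Each $\Delta_A(x)$ is a polynomial of degree at most $(n+1)D$. Evaluating the identity $u_j=\sum_bU^B(x)_{jb}u_b$ at $x$ shows that each row of $U^B(x)$ sums to $1$.

The main step is the following lemma, proved in Section 3.1.

**Lemma 2** *Let $0<\delta\le1/2$. If $z_1,\dots,z_M\in\mathbb R^d$ are regular and $\operatorname{dist}(z_k,z_l)>\delta$ for $k\ne l$, then $M\le(Cr^{15}Dn/\delta)^d$, where $C$ is an absolute constant.*

Take a maximal such set with $\delta=\epsilon/(4r)$. By Lemma 1(c), its assumptions cover all regular real points. These points are dense, so we obtain the first main theorem.

**Theorem 2** *The set $\{(f_1(x),\dots,f_n(x)):x\in\mathbb R^d\}$ has an $\epsilon$-coverage with $r$ groups and size at most $(Cr^{16}Dn/\epsilon)^d$, where $C$ is an absolute constant.*

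For fixed $d$, $D$ and $\epsilon$, such a coverage can be computed in polynomial time in the real RAM with algebraic operations of bounded degree. Indeed, the ratios $\Delta_A/\Delta_B$ have bounded degree, so a rounded view is determined by the signs of $n^{O(1)}$ polynomials of bounded degree. One computes a point for each sign condition [1] and thins these points greedily.

The theorem extends to losses such as distances to segments, flats or algebraic surfaces.

**Corollary 1** *Let $g_1,\dots,g_n:\mathbb R^d\to\mathbb R$ be functions whose graphs are each defined by sign conditions on at most $\kappa$ polynomials of degree at most $\kappa$. Their values have an $\epsilon$-coverage of size $O_{d,\kappa,\epsilon}(n^d)$ with $O_{d,\kappa}(1)$ groups.*

*Proof* Fix $j$ and $x$, and let $y=g_j(x)$. Some defining polynomial $h=\sum_ih_i(x)Y^i$ vanishes at $Y=y$ without vanishing for all $Y$, since otherwise the graph would contain a vertical segment. If $y\ne0$, its two largest terms are within a factor $\kappa$ of each other. So for some $i<i'$,

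$$|y|=\theta\,|h_i(x)/h_{i'}(x)|^{1/(i'-i)},\qquad 1/\kappa\le\theta\le\kappa .$$

The *label* of $j$ at $x$ records either that $y=0$, or the first valid choice of $h,i,i'$, the sign of $y$, and $\theta$ rounded to a power of $1+\epsilon$. By quantifier elimination [1], the label is determined by the signs of $O_{d,\kappa,\epsilon}(1)$ polynomials in $x$ of degree $O_{d,\kappa}(1)$.

Apply Theorem 2 to all these polynomials and all coefficients $h_i$. Split each assumption into at most $3^r$ cases according to the signs of the $t_b$. In each case all signs, and hence all labels, are fixed. Each $g_j$ is then zero or, within a factor $1\pm O(\epsilon)$, a constant times $|t_b/t_{b'}|^{1/(i'-i)}$. Group the indices by the triple $(b,b',i'-i)$ and rescale $\epsilon$. □

### 3.1 Counting the Views

We now prove Lemma 2. We first show that $O(r^2)$ coordinates control a whole view locally. This lets us build, for each $z_k$, a polynomial map of degree $O(n/\delta)$ that dominates all the others on a complex neighborhood of $z_k$. Each neighborhood then takes a fixed share of a volume whose total is bounded by the $d$-th power of the degree.

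#### 3.1.1 Localizing a View

Put $L=18r^4$.

**Lemma 3** *Let $z\in\mathbb R^d$ be regular with best basis $B$. There is a family $\mathcal T$ of at most $2r^2$ index sets with the following properties.*

*(a) Let $x\in\mathbb C^d$ be regular and $\rho\le1/L$. If $|\Delta_A(x)/\Delta_B(x)-v_A(z)|\le\rho$ for all $A\in\mathcal T$, then $\|\Delta(x)/\Delta_B(x)-v(z)\|_\infty\le L\rho$.*

*(b) The map $x\mapsto(\Delta_A(x)/\Delta_B(x))_{A\in\mathcal T}$ is injective on regular points.*

*Proof* Let $U=U^B(z)$. For distinct $b,c\in B$, put $\mu_{cb}=\max\{|U_{jb}|:\pi(j)=c\}$. If $\mu_{cb}>0$, choose a row $j$ attaining it, and put $B-b+j$ and $B-c+j$ in $\mathcal T$.

(a) Let $\lambda_j=f_j(x)/f_j(z)$, so that $\lambda_j=\sum_bU_{jb}\lambda_b$. For the row $j$ chosen for $(c,b)$, equation (1) and $|U_{jc}|\ge 1/r$ give

$$\mu_{cb}|\lambda_b-\lambda_j|\le\rho|\lambda_j|,\qquad|\lambda_c-\lambda_j|\le r\rho|\lambda_j|.$$

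Hence $|\lambda_j|\le2|\lambda_c|$ and $\mu_{cb}|\lambda_b-\lambda_c|\le3r\rho|\lambda_c|$.

Now let $i$ be any row with $\pi(i)=c$. By the definition of $\mu_{cb}$, we have $|U_{ib}||\lambda_b-\lambda_c|\le3r\rho|\lambda_c|$ for every $b$. The row sums to $1$, so $|\lambda_i-\lambda_c|\le3r^2\rho|\lambda_c|\le|\lambda_c|/2$. Therefore

$$|U^B(x)_{ib}-U_{ib}|=|U_{ib}|\,\frac{|\lambda_b-\lambda_i|}{|\lambda_i|}\le2(3r+3r^2)\rho\le9r^2\rho .$$

Lemma 1(a) gives the claim.

(b) By (1), the listed coordinates determine $\lambda_b/\lambda_c$ whenever $\mu_{cb}>0$. These pairs form a graph on $B$, and each row of $U$ is supported in one of its components. The list is connected, so the graph is connected. Thus evaluation at $x$ is determined on $V$ up to a common factor. Since $V$ contains $1,x_1,\dots,x_d$, this determines $x$. □

#### 3.1.2 Building Peak Polynomials

Let $B_k$ and $\mathcal T_k$ be the basis and family of $z_k$. For a complex vector $v=(v_A)$, define the linear maps

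$$y_k(v)=v_{B_k},\qquad h_k(v)=\frac1{12r}\big(v_A-v_A(z_k)\,v_{B_k}\big)_{A\in\mathcal T_k}.$$

Then $\|h_k(v)\|\le\|v\|_\infty/4$. Put $\delta'=\delta/(48rL)$ and $R=1/(12rL)$. Let $m$ be the least odd integer that is at least $10^8/\delta'$.

We use a homogeneous Chebyshev kernel. If $\tau_1,\tau_2$ are the roots of $\tau^2-2\omega\tau+y^2$, set

$$K(y,\omega)=\frac{\tau_1^m+\tau_2^m}{m(\tau_1+\tau_2)}=\frac1m\sum_{i=0}^{m-1}(-\tau_1)^i\tau_2^{\,m-1-i}. \tag{2}$$

This is a symmetric homogeneous polynomial of even degree $m-1$ in the roots, and hence a polynomial in $y^2$ and $\omega^2$. Write $h\cdot h=\sum_A h_A^2$, without conjugation. Then

$$G_k(v)=K\big(y_k,\sqrt{h_k\cdot h_k}\,\big)^2\,(y_k,\ m\,h_k)$$

is a vector of homogeneous polynomials of degree $2m-1$ in $v$. Finally, let

$$\zeta_k(x)=m\,h_k(\Delta(x))/\Delta_{B_k}(x),\qquad\Omega_k=\{x\in\mathbb C^d\text{ regular}:\|\zeta_k(x)\|<R\}.$$

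**Lemma 4** *Let $x\in\Omega_l$ and $v=\Delta(x)/\Delta_{B_l}(x)$. Then $\|G_l(v)\|\ge1/4$, and $\|G_k(v)\|<1/4$ for every $k\ne l$.*

*Proof* For $G_l$ we have $y=1$ and $|\omega|\le R/m$. Write $\omega=\sin\vartheta$ with $|\vartheta|\le2R/m$. The roots are $\pm\mathrm ie^{\mp\mathrm i\vartheta}$. By (2), $\pm K$ is an average of numbers $e^{\mathrm ip\vartheta}$ with $|p|<m$, each within $1/2$ of $1$. So $|K|\ge1/2$, and the first claim follows.

Now let $k\ne l$ and $v^0=v(z_l)$. Lemma 3(a) gives $\|v-v^0\|_\infty\le1/m$. Let $y,h$ and $y^0,h^0$ be the values of $y_k,h_k$ at $v$ and at $v^0$, and put $a=\|h^0\|$. Then $y^0$ and $h^0$ are real, and

$$|y^0|\le1,\qquad a\le\tfrac14,\qquad|y-y^0|\le\tfrac1m,\qquad\|h-h^0\|\le\tfrac1{4m}.$$

There are three cases.

*Case (a): $a<\delta'$ and $|y^0|>1/2$.* Apply Lemma 3(a) to $z=z_k$ and $x=z_l$ with $\rho=24r\delta'$, followed by Lemma 1(b). This gives $\operatorname{dist}(z_k,z_l)\le48rL\delta'=\delta$, a contradiction.

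*Case (b): $a<\delta'$ and $|y^0|\le1/2$.* Both roots have modulus at most $|y|+2\|h\|\le3/4$. By (2), $\|G_k(v)\|\le(3/4)^{2m-2}(1+m)<1/4$.

*Case (c): $a\ge\delta'$.* Let $\omega$ be a square root of $h\cdot h$ with nonnegative real part. Then $|\omega+a|\ge a$ and $|\omega^2-a^2|\le3a\|h-h^0\|$, so $|\omega-a|\le1/m$.

The roots of the real polynomial $\tau^2-2a\tau+(y^0)^2$ lie in the closed unit disk and sum to $2a\le1/2$. Suppose $\tau$ is a root of $\tau^2-2\omega\tau+y^2$ with $|\tau|\ge1$. Its distances to the two former roots are both at least $|\tau|-1$, and the larger is at least $\frac34|\tau|$. Hence

$$\tfrac34|\tau|(|\tau|-1)\le|\tau^2-2a\tau+(y^0)^2|\le\frac{2|\tau|+3}m\le\frac{5|\tau|}m .$$

So both roots have modulus at most $1+7/m$. By (2), $|K|\le e^7/(m|\omega|)\le2e^7/(ma)$. Also $\|(y,mh)\|\le2ma$. Since $ma\ge10^8$, we get $\|G_k(v)\|\le8e^{14}/(ma)<1/4$. □

#### 3.1.3 Applying Two Volume Bounds

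We use two classical facts, with the normalization $dd^c=\frac{\mathrm i}\pi\partial\bar\partial$.

**Fact 1** (Taylor; see [9, Section 5.6]). *If $u$ is a locally bounded plurisubharmonic function on $\mathbb C^d$ and $u(x)\le H\log(1+\|x\|)+O(1)$, then $\int_{\mathbb C^d}(dd^cu)^d\le H^d$.*

**Fact 2** (Lelong; see [4, Section 15]). *If $Z$ is a complex affine variety of pure dimension $d$ containing the origin, then $\int_{Z\cap\{\|\zeta\|<R\}}(dd^c\frac12\|\zeta\|^2)^d\ge R^{2d}$.*

*Proof of Lemma 2* Let $u(x)=\max_k\log\|G_k(\Delta(x))\|$. This function is plurisubharmonic and satisfies the growth bound of Fact 1 with $H=2m(n+1)D$.

By Lemma 4 and homogeneity, the maximum on $\Omega_k$ is attained only by the index $k$. Thus the open sets $\Omega_k$ are disjoint, and on $\Omega_k$,

$$u=\log|\varphi_k|+\tfrac12\log(1+\|\zeta_k\|^2)$$

for a holomorphic function $\varphi_k$ without zeros. The first term is annihilated by $dd^c$.

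By Lemma 3(b), the Zariski closure of the image of $\zeta_k$ is an irreducible variety $Z$ of dimension $d$. It contains $\zeta_k(z_k)=0$, and the image contains all of $Z$ outside a proper subvariety. On the unit ball, $dd^c\frac12\log(1+\|\zeta\|^2)\ge\frac14dd^c\frac12\|\zeta\|^2$. So Fact 2 gives

$$\int_{\Omega_k}(dd^cu)^d\ge(R^2/4)^d .$$

Apply Fact 1 to $\max(u,-t)$ and let $t\to\infty$. We obtain $M(R^2/4)^d\le H^d$. Since $m=O(r^5/\delta)$ and $R^{-2}=O(r^{10})$, the lemma follows. □

## 4 Range Cover for Unknown Norms

An unknown Euclidean norm has $\Theta(d^2)$ parameters, so Theorem 2 gives only $n^{O(d^2)}$ assumptions for it, and says nothing about general norms. Here we obtain the exponent $d$ by a different argument. In this section, implicit constants may depend on $r$.

Let $a_1,\dots,a_n$ be as in Section 2. A norm $N$ on $V$ has the profile $(N(a_j))_j$. The vectors $u_j=a_j/N(a_j)$ have unit length, so each row of $U^B(N)$ has $\ell_1$-norm at least $1$. We prove the next lemma in Section 4.1.

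**Lemma 5** *For every $\delta>0$, the norms on $V$ can be divided into $O_\delta(n^{r-1})$ classes, in each of which all profiles have pairwise distance at most $\delta$.*

Seminorms are limits of norms, so Lemma 1(c) gives the second main theorem. For its last assertion, take $a_j=(p_j,1)$ and the seminorm $(p,\tau)\mapsto N(p-\tau q)$.

**Theorem 3** *For any $n$ vectors in $\mathbb R^r$, their length vectors under all seminorms have an $\epsilon$-coverage with $r$ groups and size $O_{r,\epsilon}(n^{r-1})$. In particular, for $p_1,\dots,p_n\in\mathbb R^d$, the vectors $(N(p_j-q))_j$, over all $q\in\mathbb R^d$ and all norms $N$, have an $\epsilon$-coverage with $d+1$ groups and size $O_{d,\epsilon}(n^d)$.*

For a finite set $Q$, let $h_Q(u)=\max_{p\in Q}\langle u,p\rangle$. The width of $Q$ in direction $u$ is $h_Q(u)+h_Q(-u)$.

**Corollary 2** *The nonempty subsets of any $n$ points in $\mathbb R^d$ fall into $O_{d,\epsilon}(n^d)$ classes such that any $Q,Q'$ in one class satisfy*

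$$|h_Q(u)-h_{Q'}(u)|\le\epsilon\,\big(h_Q(u)+h_Q(-u)\big)\qquad\text{for all }u.$$

*Moreover, $\lfloor\log_2\operatorname{vol}\rfloor$ takes only $O_d(n^d)$ values on the nondegenerate $d$-simplices spanned by the points.*

*Proof* Let $a_j=(p_j,1)$ and $r=d+1$. For a simplex with vertex set $B$, let $N_B$ be the maximum norm in the basis $(a_b)_{b\in B}$. Then $N_B(a_j)$ is the largest absolute barycentric coordinate of $p_j$. It is at least $1/r$, and it equals $1$ for $j\in B$.

Apply Theorem 3 with error $1/3$. Put $B$ and $B'$ together if they are assigned the same assumption $(c,\pi)$ and $\pi(B)=\pi(B')$. This gives $O(n^d)$ classes of simplices. For $B,B'$ in one class, the ratio $N_{B'}(a_j)/N_B(a_j)$ varies by a factor of at most $4$ within a group. For $j\in B$, choose $j'\in B'$ in the same group. Then $N_{B'}(a_j)\le4/N_B(a_{j'})\le4r$. So each simplex has bounded barycentric coordinates with respect to the other. Their volumes are therefore comparable, which proves the second claim.

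Assign a full-dimensional subset $Q$ to the class of its largest simplex. The points of $Q$ have barycentric coordinates in $[-1,1]$ with respect to that simplex. Choose affine coordinates in which a fixed representative of the class is a regular unit simplex. Then $\operatorname{conv}Q$ lies in a fixed ball and has width $\Omega(1)$ in every unit direction. Such bodies fall into $O_\epsilon(1)$ classes of sufficiently small Hausdorff diameter, and the required inequality is affine invariant.

Assign a lower-dimensional $Q$ to its own largest simplex within its affine hull, and argue in the same way there. That simplex has at most $d$ vertices, so there are $O(n^d)$ choices. □

Both bounds are tight. The $d$-point subsets of a generic set lie in different classes. For volumes, take the origin and the points $2^{ah^{i-1}}e_i$ with $i\le d$ and $1\le a\le h$; they give at least $h^d$ values.

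### 4.1 Counting the Views of Norms

We prove Lemma 5 by induction on $r$. For $r=1$ there is only one view. Assume from now on that $r\ge2$ and that the lemma holds in smaller dimensions.

We compare norms up to scaling by

$$\varrho(N,N')=\log\big(\sup(N/N')\cdot\sup(N'/N)\big).$$

By John's theorem and the Arzelà–Ascoli theorem, each $\varrho$-ball of radius $T$ is a union of $O_{T,\theta}(1)$ sets of diameter at most $\theta$. We call this property *bounded geometry*.

#### 4.1.1 Tightening a Frame

A *frame* $F=(B,t)$ is a basis with positive numbers $(t_b)_{b\in B}$. It defines coordinates $g_F(\sum_b\alpha_ba_b)=(t_b\alpha_b)_b$ and a norm $N_F=\|g_F(\cdot)\|_\infty$. Distances between frames are $\varrho$-distances between their norms. The rows of $U(F)=U^B(N_F)$ are the vectors $g_Fa_j/\|g_Fa_j\|_\infty$.

Let $0<\theta\le1$. Join two columns if some row has absolute value $1$ in one of them and at least $\theta$ in the other. Call $F$ *$\theta$-tight* if this graph on $B$ is connected, and *tight* if it is $1$-tight.

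**Lemma 6** *(a) If the list is connected, then for every frame $F$ there is a $\theta$-tight frame $F^\circ$ with the same basis and $\|U(F)-U(F^\circ)\|_\infty\le\theta$.*

*(b) For any list, every $\theta$-tight frame is within distance $2^r\log(1/\theta)$ of a tight frame.*

*Proof* (a) Suppose the graph is disconnected, and let $S$ be a component. In each row, the entries of absolute value at least $\theta$ lie on one side of the cut $(S,B\setminus S)$. Call the entries on the other side *cross entries*. Some cross entry is nonzero, because the list is connected.

Multiply $t_b$ by $\lambda$ for all $b\in S$. While the cross entries stay at most $\theta$ in absolute value, each is multiplied by $\lambda$ or $1/\lambda$, and no other entry changes. Choose $\lambda$ so that the largest cross entry reaches $\theta$. All edges survive, and a new one crosses the cut.

After at most $r-1$ steps the graph is connected. Entries of absolute value at least $\theta$ never change. The others keep their signs and stay at most $\theta$ in absolute value.

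(b) Run the same process with threshold $1$. If the current frame is $\theta'$-tight, some cross entry has absolute value at least $\theta'$. So the step moves the frame by at most $\log(1/\theta')$ and leaves it $\theta'^2$-tight. Sum over the at most $r-1$ steps. □

#### 4.1.2 Counting Tight Frames

Call an index $e$ *$\eta$-isolated* in $F$ if $N_F(a_j-\lambda a_e)\ge\eta N_F(a_j)$ for all $j\ne e$ and all real $\lambda$.

**Lemma 7** *Fix $e$ and $\eta>0$. The tight frames in which $e$ is $\eta$-isolated are covered by $O_\eta(n^{r-2})$ unit balls.*

*Proof* Let $F$ be such a frame, let $N=N_F$, and let $\bar N$ be the quotient norm on $V/\mathbb Ra_e$. For $j\ne e$, the image $\bar a_j$ satisfies

$$\eta N(a_j)\le\bar N(\bar a_j)\le N(a_j). \tag{3}$$

Apply Lemma 5 to these images with $\delta=1/(8r)$. It suffices to cover, by $O_\eta(1)$ balls, the frames whose quotient norms lie in one of the resulting $O(n^{r-2})$ classes.

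Let $B$ and $\pi$ belong to one member of the class. By Lemma 1(c), every member has $\|U^B(\bar N)\|_\infty\le2$ and $|U^B(\bar N)_{j,\pi(j)}|\ge1/(2r)$. Put $B^+=B+e$, $\pi(e)=e$ and $W=U^{B^+}(N)$. By (3), the columns of $W$ indexed by $B$ are bounded. Column $e$ is bounded too, since $W_{je}u_e=u_j-\sum_{b\in B}W_{jb}u_b$. Thus for some $C=O_\eta(1)$,

$$\|W\|_\infty\le C,\qquad|W_{j,\pi(j)}|\ge1/C\quad\text{for all }j. \tag{4}$$

We claim that for every nontrivial cut of $B^+$, some row of $W$ has entries of absolute value at least $\gamma=1/(4r^2)$ on both sides. Suppose not, and let $T$ be the projection onto the span of one side along the span of the other. For each $j$ there is then $\chi_j\in\{0,1\}$ with $N(Tu_j-\chi_ju_j)\le r\gamma$.

Define $T_0$ by $T_0u_b=\chi_bu_b$ for $b$ in the basis of $F$. Then $T-T_0$ has operator norm at most $r^2\gamma=1/4$, so $N(T_0u_j-\chi_ju_j)\le1/2$ for all $j$. Hence $\chi_b=\chi_j$ whenever $|U(F)_{jb}|=1$. Tightness forces $T_0=0$ or $T_0=I$. Then $T$ or $I-T$ is a nonzero projection of norm less than $1$, which is impossible. This proves the claim.

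Draw an arc from $\pi(j)$ to $b$ whenever $|W_{jb}|\ge\gamma$. By the claim, the underlying graph on $B^+$ is connected. Let $\alpha_{jb}$ be the coefficients in the basis $B^+$. For an arc from $c$ to $b$, (4) gives

$$\frac{N(a_b)}{N(a_c)}\max_{\pi(j)=c}\Big|\frac{\alpha_{jb}}{\alpha_{jc}}\Big|=\max_{\pi(j)=c}\Big|\frac{W_{jb}}{W_{jc}}\Big|\in[\gamma/C,\ C^2].$$

The maximum on the left depends only on the class. So the class and the directed graph determine the numbers $N(a_b)$, $b\in B^+$, up to a common scale and bounded factors. There are $O(1)$ possible graphs.

Finally, $F$ is at bounded distance from the frame $(B^+,(N(a_b))_b)$, because the two change-of-basis matrices are submatrices of $W$ and $U(F)$. Bounded geometry completes the proof. □

**Lemma 8** *The tight frames of any list of $n$ nonzero vectors in $V$ are covered by $O(n^{r-1})$ unit balls.*

*Proof* Fix a maximal $1$-separated set $\Sigma$ of norms. For a list $P$, let $\mathcal F(P)$ be its set of tight frames. This set is finite up to scaling, and may be empty. Define

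$$\Phi(P)=\sum_{z\in\Sigma}\max\{0,\ 2-\varrho(z,\mathcal F(P))\},$$

and let $Z$ be the set of $z$ with a positive term. The unit balls around $Z$ cover $\mathcal F(P)$. Each $z\in Z$ is within distance $3$ of an element whose term is at least $1$. By bounded geometry, $|Z|=O(\Phi(P))$, so it suffices to bound $\Phi$.

For each $z\in Z$, fix a nearest tight frame $F_z$. Its *support* consists of its basis and at most $r-1$ rows witnessing a spanning tree. We examine how the term of $z$ changes when an index $e$ is deleted.

*Case (a): $e$ is outside the support.* The frame survives, so the term does not change.

*Case (b): $e$ is in the support and is not $\eta$-isolated.* Here $\eta$ is a small constant, fixed below. Some $j\ne e$ has $N_{F_z}(u_j\pm u_e)\le2\eta$. Use $j$ in place of $e$, taking $t_j=N_{F_z}(a_j)$ if $e$ was in the basis. This moves the frame by $O(\eta)$. It changes the witnessing rows by $O(\eta)$, up to signs.

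The columns in which a witnessing row had absolute value $1$ are now all joined, at threshold $1-O(\eta)$, to the column of its new largest entry. So we have a $(1-O(\eta))$-tight frame of $P-e$. By Lemma 6(b), the term decreases by $O(\eta)$.

*Case (c): $e$ is in the support and is $\eta$-isolated.* The term decreases by at most $2$. By Lemma 7 and bounded geometry, this occurs for $O_\eta(n^{r-2})$ elements $z$ for each $e$.

Each support has fewer than $2r$ elements. Summing over $e$ and $z$, and fixing $\eta$ small enough in terms of $r$, we get

$$\sum_{e}\big(\Phi(P)-\Phi(P-e)\big)\le O(\eta)|Z|+O_\eta(n^{r-1})\le\tfrac12\Phi(P)+C_1n^{r-1}.$$

We deduce $\Phi(P)\le2C_1n^{r-1}$ by induction on $n$, starting from the empty list:

$$(n-\tfrac12)\Phi(P)\le2C_1n(n-1)^{r-1}+C_1n^{r-1}\le2C_1n^{r-1}(n-\tfrac12).\qquad\square$$

#### 4.1.3 Completing the Induction

*Proof of Lemma 5* Suppose first that the list is disconnected, with $V=V_1\oplus V_2$. A best basis is a union of best bases of the two parts, and $U^B(N)$ is block diagonal. Classify $N$ by the classes of its two restrictions, taken with a smaller $\delta$. By Lemma 1, this gives $O_\delta(n^{r-2})$ classes of diameter at most $\delta$.

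Now suppose that the list is connected. Given $N$, let $B$ be a best basis and $F=(B,(N(a_b))_b)$. Since $\|U^B(N)\|_\infty\le1$, replacing $N$ by $\max(N,N_F)$ does not change its profile. We may therefore write $N=\nu\circ g_F$, where $\nu$ is a norm with $\|\cdot\|_\infty\le\nu\le\|\cdot\|_1$.

Take $F^\circ$ from Lemma 6(a), and put $N^\circ=\nu\circ g_{F^\circ}$. The rows of $U^B(N)$ and $U^B(N^\circ)$ are those of $U(F)$ and $U(F^\circ)$ divided by their $\nu$-lengths. They differ by at most $(r+1)\theta$. So Lemma 1 gives $\operatorname{dist}(N,N^\circ)=O(\theta)$ for small $\theta$.

By Lemma 6(b), $N^\circ$ is within $\varrho$-distance $\log r+2^r\log(1/\theta)$ of a tight frame. By Lemma 8 and bounded geometry, the norms $N^\circ$ fall into $O_\theta(n^{r-1})$ classes of $\varrho$-diameter at most $\theta$. Within one class, the numbers $\Delta_A$ agree up to a common scale and factors $e^{\pm r\theta}$, so the views are within $O(\theta)$ of each other. Classify $N$ by the class of $N^\circ$, and take $\theta$ to be a sufficiently small multiple of $\delta$. □

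## References

1. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006).
2. Binyamini, G., Novikov, D.: Complex cellular structures. Annals of Mathematics 190 (2019).
3. Callahan, P.B., Kosaraju, S.R.: A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. Journal of the ACM 42 (1995).
4. Chirka, E.M.: Complex Analytic Sets. Kluwer (1989).
5. Ding, H., Gao, J., Xu, J.: Finding global optimum for truth discovery: entropy based geometric variance. Proc. SoCG, 34:1–34:16 (2016).
6. Edelsbrunner, H., Seidel, R., Sharir, M.: On the zone theorem for hyperplane arrangements. SIAM Journal on Computing 22 (1993).
7. Huang, Z., Ding, H., Xu, J.: A faster algorithm for truth discovery via range cover. Algorithmica 81 (2019).
8. Kapranov, M.M.: Chow quotients of Grassmannians I. Advances in Soviet Mathematics 16 (1993).
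9. Klimek, M.: Pluripotential Theory. Oxford University Press (1991).
10. Lion, J.-M., Rolin, J.-P.: Théorème de préparation pour les fonctions logarithmico-exponentielles. Annales de l'Institut Fourier 47 (1997).
11. Rónyai, L., Babai, L., Ganapathy, M.K.: On the number of zero-patterns of a sequence of polynomials. Journal of the AMS 14 (2001).
12. Speyer, D.E.: Tropical linear spaces. SIAM Journal on Discrete Mathematics 22 (2008).
13. Tagansky, B.: A new technique for analyzing substructures in arrangements of piecewise linear surfaces. Discrete & Computational Geometry 16 (1996).
14. Vigneron, A.: Geometric optimization and sums of algebraic functions. ACM Transactions on Algorithms 10 (2014).
15. Warren, H.E.: Lower bounds for approximation by nonlinear manifolds. Transactions of the AMS 133 (1968).
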